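# Solution sets and degrees of continuous generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite dimensional generalized variational inequalities whose multifunction is continuous with compact convex values, and whose multipliers at each solution have codimension at least $k\ge 1$ in the value. A nonzero degree then forces the solution set to have dimension at least $k$. We characterize, up to homeomorphism, the $k$-dimensional solution sets that occur with nonzero degree. For $k\le 3$ each of them occurs with every degree. For a prime $p$, there is such a set which forces the degree to be divisible by $p$ if and only if $k\ge 2p$.

*Keywords:* Degree theory; Generalized variational inequality; Solution set; Covering dimension; Fixed point set

## 1. Introduction

A nonzero Brouwer degree $d(\phi,\Omega,0)$ guarantees that the continuous map $\phi$ has a zero in $\Omega$, but it says nothing about the shape of the zero set. If $X\subset\Omega$ is compact and the only zero of $\phi$ lies in $X$, then $\operatorname{dist}(\cdot,X)\phi$ has the same degree and vanishes exactly on $X$ (compare [12]). We shall see that in set-valued problems the solution set and the degree restrict each other.

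The restrictions involve the covering dimension $\dim$ and Čech cohomology $H^*$, with integer coefficients unless others are shown. A *compactum* is a compact metric space. For closed $A\subset X$ we identify $H^*(X,A)$ with the compactly supported cohomology $H^*_c(X\setminus A)$. We write $\mathbb S^k=\mathbb R^k\cup\{\infty\}$ and denote by $\iota$ a generator of $H^k(\mathbb S^k,\infty)$. The following facts are classical (see [4,6,15]).

**Theorem 1.1.** *Let $X,Y$ be nonempty compacta and let $A\subset X$, $A'\subset Y$ be closed.*

1. *(Continuity) Čech cohomology turns inverse limits of compact pairs, and in particular decreasing intersections, into direct limits.*
2. *(Alexandroff) If $\dim X=m<\infty$, then $H^j(X,A)=0$ for $j>m$, and $H^m(X,A)\ne0$ for some choice of $A$.*
3. *(Hopf) If $k\ge1$ and $\dim X\le k$, every class in $H^k(X,A)$ equals $\gamma^*\iota$ for a continuous $\gamma:(X,A)\to(\mathbb S^k,\infty)$.*
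4. *(Vietoris–Begle) A continuous surjection $\pi:Y\to X$ with contractible fibres induces isomorphisms $H^*(X,A)\to H^*(Y,\pi^{-1}(A))$.*
5. *(Hurewicz) If all fibres of a continuous map $Y\to X$ have dimension at most $m$, then $\dim Y\le\dim X+m$.*
6. *(Künneth) $H^i(X,A)\otimes H^j(Y,A')$ embeds in $H^{i+j}((X,A)\times(Y,A'))$.*
7. *(Covers and embeddings) If $\dim X\le k$, then $X$ embeds in $\mathbb R^{2k+1}$ and has a countable base whose members have boundaries of dimension at most $k-1$. Every open cover of $X$ has a finite open refinement consisting of $k+1$ families of pairwise disjoint sets.*

Saint Raymond [13] proved that a lower bound on the dimension of the values of a convex-valued multifunction gives the same lower bound for its fixed point set. Dzedzej and Gelman [5] obtained a version for continuous multifunctions with nonzero fixed point index. Related bounds for nonlinear equations are due to Fitzpatrick, Massabò and Pejsachowicz [7] and to Ricceri [11]. These are necessary conditions on a solution set. We know of no earlier characterization of the sets that attain such a bound, or of the degrees with which they occur.

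Let $K\subset\mathbb R^n$ be closed and convex, with normal cone $N_K$ and metric projection $\Pi_K$. The generalized variational inequality (GVI) for a multifunction $F:K\to2^{\mathbb R^n}$ asks for $x\in K$ with

$$0\in F(x)+N_K(x).\tag{1.1}$$

Kien, Wong, Wong and Yao [9] defined a degree $d(F+N_K,\Omega,0)$ for upper semicontinuous $F$ with nonempty compact convex values. We need only the following property [9, Theorem 2.1(b)]. If $f:\mathbb R^n\to\mathbb R^n$ is continuous and $f(x)\in F(x)$ on $K$, then

$$d(F+N_K,\Omega,0)=d(\Phi,\Omega,0),\qquad \Phi(x)=x-\Pi_K(x-f(x)).\tag{1.2}$$

The stability theorem of [9] concerns an isolated solution $x_0$ of nonzero degree, for a multifunction which is also lower semicontinuous. This is a very restrictive situation. For every $z\in F(x_0)$, the map $x\mapsto\Pi_{F(x)}(z)$ is a continuous selection. By (1.2) its variational inequality has a solution near $x_0$, which can only be $x_0$. Hence all of $F(x_0)$ lies in $-N_K(x_0)$.

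This suggests asking which solution sets and which degrees are possible when the set of multipliers

$$M(x)=F(x)\cap(-N_K(x))$$

has codimension at least $k\ge1$ in $F(x)$ at every solution. The results of [5,13] cannot be applied to the generalized natural map $\Phi_F(x)=x-\Pi_K(x-F(x))$. Its values are not convex, and the corresponding dimension bound is false (Example 2.1).

For continuous $F$ satisfying this codimension condition, we prove the following.

- If the degree is nonzero, the solution set $S$ satisfies $\dim(S\times Y)\ge k+\dim Y$ for every nonempty finite dimensional compactum $Y$ (Theorem 2.1).
- A $k$-dimensional compactum $X$ is homeomorphic to such a solution set with nonzero degree if and only if some group $H^k(X,A)$ maps onto $\mathbb Z$. For $k\le3$ it then occurs with every degree (Theorem 2.2).
- Such a compactum can force the degree to be divisible by a prime $p$ exactly when $k\ge2p$. For $k=4$ there is one which occurs with every even degree and with no odd degree (Theorem 3.1).

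Section 2 contains the necessary conditions and the characterization. Section 3 applies them to the divisibility of the degree and to fixed point sets.

## 2. Degree and solution sets of continuous GVIs

In what follows $k\ge1$, $B$ is the closed unit ball of $\mathbb R^n$, and a *flat* is an affine subspace. A multifunction is *continuous* if it is both upper and lower semicontinuous. For nonempty compact values this is continuity in the Hausdorff metric.

**Definition 2.1.** A *continuous problem* is a triple $(F,K,\Omega)$, where $K\subset\mathbb R^n$ is nonempty, closed and convex, $F$ is continuous on $K$ with nonempty compact convex values, and $\Omega$ is a bounded open set whose boundary contains no solution of (1.1). Its *solution set* is the compact set $S$ of solutions in $\Omega$, and its *degree* is $d(F+N_K,\Omega,0)$. It has *rank at least $k$* if

$$\dim F(x)-\dim M(x)\ge k\quad\text{for all }x\in S.$$

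At a solution in the interior of $K$, this condition simply reads $\dim F(x)\ge k$.

**Example 2.1.** Let $K=\mathbb R\times\mathbb R^2_+$ and

$$F(x)=\{(x_1-a,\ x_2+b+x_1-a,\ x_3+b-x_1+a):a,b\in[0,1]\}.$$

The solutions form the segment $S=[0,1]\times\{(0,0)\}$. The selection $a=b=0$ has the natural map $(x_1,\,x_2-(-x_1)_+,\,x_3-(x_1)_+)$, so the degree on any bounded open $\Omega\supset S$ is $1$. For $x\in S$, both $F(x)$ and

$$\Pi_K(x-F(x))=\{(a,\ (a-x_1-b)_+,\ (x_1-a-b)_+):a,b\in[0,1]\}$$

have dimension $2$. Thus neither $\dim F(x)$ nor $\dim\Phi_F(x)$ is a lower bound for $\dim S$. On the other hand, $M(x)=\{(0,b,b):b\in[0,1]\}$ has codimension $1=\dim S$ in $F(x)$.

Lower semicontinuity is needed for any such bound. With $K=\mathbb R^n$, $F(0)=B$ and $F(x)=\{x\}$ for $x\neq0$, the only solution is $0$ and the degree is $1$.

Our first lemma inscribes an ellipsoid in each value. It uses generalized Steiner points, as in [2].

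**Lemma 2.1.** *For a continuous problem there are continuous maps $s:\mathbb R^n\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R^{n\times n}$ such that, for all $x\in K$,*

$$s(x)+L(x)B\subset F(x),\qquad s(x)+L(x)\mathbb R^n=\operatorname{aff}F(x).$$

**Proof.** Extend $F$ to $\mathbb R^n$ as $F\circ\Pi_K$. Let $\mu$ be the uniform probability measure on $\partial B$. For $\mu$-almost every $u$, the function $\langle u,\cdot\rangle$ has a unique maximizer $v_x(u)$ on $F(x)$. Put

$$s(x)=\int v_x(u)\,d\mu,\qquad L(x)t=\int\langle u,t\rangle\, v_x(u)\,d\mu .$$

If $x_j\to x$, then $v_{x_j}\to v_x$ almost everywhere and boundedly. So $s$ and $L$ are continuous. For $t\in B$, the function $1+\langle u,t\rangle$ is a probability density, whence $s(x)+L(x)t\in F(x)$. In particular, the range of $L(x)$ lies in the direction space of $\operatorname{aff}F(x)$.

Let $t$ be a unit vector in that space, and put $u'=u-2\langle u,t\rangle t$. Since $\mu$ is invariant under this reflection,

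$$\langle L(x)t,t\rangle=\frac14\int\langle v_x(u)-v_x(u'),\,u-u'\rangle\,d\mu .$$

The integrand is nonnegative. For $u$ near $t$ it is close to twice the width of $F(x)$ in the direction $t$, which is positive. Hence $L(x)$ is injective on the direction space, and so maps onto it. □

With these maps we define

$$\Psi(x,t)=x-\Pi_K\big(x-s(x)-L(x)t\big),\qquad (x,t)\in\overline\Omega\times B.\tag{2.1}$$

The zero set $\Sigma$ of $\Psi$ is a compact subset of $S\times B$. For $x\in S$, its fibre

$$\Sigma_x=\{t\in B:s(x)+L(x)t\in M(x)\}$$

is convex, possibly empty. If the rank is at least $k$, Lemma 2.1 shows that

$$\Sigma_x\ \text{ lies in a flat of dimension } n-k\quad\text{for every }x\in S.\tag{2.2}$$

The next lemma is a general position statement of the kind studied in [10,13]. We give a direct proof.

**Lemma 2.2.** *If the rank is at least $k$ and $\dim S\le k$, there is a continuous map $t:\mathbb R^n\to\frac12B$ such that $Z=\{x\in S:t(x)\in\Sigma_x\}$ has dimension at most $0$.*

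**Proof.** We claim that, for every closed $P\subset S$ with $\dim P\le k-1$, the maps $t$ with $t(x)\notin\Sigma_x$ for all $x\in P$ form an open dense subset of $C(S,\frac12B)$. Granting this, apply Baire's theorem to the boundaries of the base in Theorem 1.1(7). We obtain $t$ for which $Z$ misses all these boundaries. Then $\dim Z\le0$, and it remains to extend $t$ to $\mathbb R^n$.

Openness follows from the compactness of $\Sigma$. For density, it suffices to take a small $\eta_0>0$ and a map $t_0$ with $\|t_0\|\le\frac12-\eta_0$, and to change $t_0$ by at most $\eta_0$.

For $j=1,\dots,k$ we choose successively a number $\eta_j\in(0,\eta_{j-1}/4]$ and a finite set $G_j\subset\frac14\eta_{j-1}B$ with the following property. For each $(n-k)$-dimensional flat $\Lambda$ there is $a\in G_j$ such that

$$\operatorname{dist}\big(a,\ \Lambda+\operatorname{span}(a_1,\dots,a_{j-1})\big)>\eta_j\quad\text{for all }a_1\in G_1,\dots,a_{j-1}\in G_{j-1}.\tag{2.3}$$

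This is possible because the flats in (2.3) have dimension at most $n-1$, and their number is bounded independently of $\Lambda$. By comparing volumes, their closed $2\eta_j$-neighborhoods cannot cover $\frac14\eta_{j-1}B$ when $\eta_j$ is small. Any finite $\eta_j$-net of this ball then serves as $G_j$.

By (2.2) and the compactness of $\Sigma$, each point of $P$ has a neighborhood $U$ on which all the sets $\Sigma_x-t_0(x)$ lie within $\eta_k/2$ of a single $(n-k)$-dimensional flat $\Lambda_U$. By Theorem 1.1(7), $P$ has a finite cover by such relatively open sets, arranged in $k$ families of pairwise disjoint sets. Choose continuous $\lambda_U:P\to[0,1]$, supported in $U$, with $\max_U\lambda_U\equiv1$. For $U$ in the $j$th family, choose $a_U\in G_j$ satisfying (2.3) for $\Lambda_U$. Put $w=\sum_U\lambda_Ua_U$. Then $\|w\|\le\eta_0/3$.

Let $x\in P$, and take $U$ with $\lambda_U(x)=1$, say in the $j$th family. The earlier families contribute to $w(x)$ a vector in one of the spans in (2.3). The later families contribute a vector of norm at most $\eta_j/3$. Therefore

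$$\operatorname{dist}(w(x),\Lambda_U)>2\eta_j/3>\eta_k/2,$$

and $t_0(x)+w(x)\notin\Sigma_x$. Extending $w$ to $S$ with the same bound proves the claim. □

For a prime $p$, let $\mathcal P$ denote the Steenrod operation $P^1$ on cohomology with coefficients in $\mathbb Z/p$, or $Sq^2$ if $p=2$. It is natural and additive, and it raises degrees by $2p-2$. It vanishes on classes of degree $1$ and is the $p$th power on classes of degree $2$. By the Cartan formula, $\mathcal P(y\smile\tau)=\mathcal P(y)\smile\tau$ whenever $\tau$ is pulled back from a sphere, or from a ball relative to its boundary.

The next lemma says that the zeros of a parametrized equation carry a cycle. This idea is standard; see [3,7].

**Lemma 2.3.** *Let $D\subset\mathbb R^l$ be a closed ball centered at $0$. Let $\Theta:\overline\Omega\times D\to\mathbb R^n$ be continuous, with no zero on $\partial\Omega\times D$. Denote its zero set by $T$, and put $T'=T\cap(\overline\Omega\times\partial D)$. There is a homomorphism $\varphi:H^l(T,T')\to\mathbb Z$ with the following properties.*

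*(a) If the reduction of $\alpha$ modulo a prime $p$ lies in the image of $\mathcal P$, then $p$ divides $\varphi(\alpha)$.*

*(b) Let $E$ be closed with $T'\subset E\subset T$. Let $V\subset\Omega$ be open, with $\Theta(\cdot,0)\neq0$ on $\partial V$ and $E\cap(\overline V\times\{0\})=\emptyset$. Then $d(\Theta(\cdot,0),V,0)=\varphi(\alpha)$ for some $\alpha$ in the image of $H^l(T,E)$.*

**Proof.** Let $\epsilon>0$ be so small that $T_\epsilon=\{\|\Theta\|\le\epsilon\}$ misses $\partial\Omega\times D$. Put

$$T'_\epsilon=T_\epsilon\cap(\overline\Omega\times\partial D),\qquad T''_\epsilon=\{\|\Theta\|=\epsilon\}.$$

The set $O_\epsilon=T_\epsilon\setminus(T'_\epsilon\cup T''_\epsilon)$ is open in $\mathbb R^{n+l}$. Let $\tau\in H^n(T_\epsilon,T''_\epsilon)$ be the pullback under $\Theta$ of the orientation class of $(\epsilon B,\epsilon\,\partial B)$.

By Theorem 1.1(1), any $\alpha\in H^l(T,T')$ extends to a class $\alpha_\epsilon\in H^l(T_\epsilon,T'_\epsilon)$ for small $\epsilon$, and two extensions agree after decreasing $\epsilon$. Define $\varphi(\alpha)$ as the image of $\alpha_\epsilon\smile\tau$ under extension by zero,

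$$H^{n+l}_c(O_\epsilon)\to H^{n+l}_c(\mathbb R^{n+l})=\mathbb Z .$$

The orientation class of a smaller ball extends by zero to that of a larger one, so decreasing $\epsilon$ does not change this number. The same construction works modulo $p$ and commutes with reduction.

(a) Modulo $p$ we may take $\alpha_\epsilon=\mathcal P(y)$. Then $\alpha_\epsilon\smile\tau=\mathcal P(y\smile\tau)$. The image of $y\smile\tau$ in $H^{n+l-2p+2}_c(\mathbb R^{n+l};\mathbb Z/p)$ vanishes, because this group is zero. Now use the naturality of $\mathcal P$.

(b) Choose $\delta\in(0,1)$, and then $\epsilon$, so that $\overline V\times\delta D$ misses $E$ and $\partial V\times\delta D$ misses $T_\epsilon$. Define

$$\gamma:T_\epsilon\to\delta D/\partial(\delta D)\cong\mathbb S^l$$

by $\gamma(x,\theta)=\theta$ on $V\times\delta D$, and send all other points to the base point. This map is continuous, and it sends $E\cup T'_\epsilon$ to the base point. By construction, $\varphi(\gamma^*\iota)$ is, up to sign, the Brouwer degree of $(x,\theta)\mapsto(\theta,\Theta(x,\theta))$ on $V\times\operatorname{int}\delta D$. The homotopy $(\theta,\Theta(x,\sigma\theta))$, $0\le\sigma\le1$, shows that this degree is $\pm d(\Theta(\cdot,0),V,0)$. Take $\alpha=\pm\gamma^*\iota$. □

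We can now prove the necessary conditions.

**Theorem 2.1.** *Consider a continuous problem of rank at least $k$, with solution set $S$ and degree $d$.*

*(a) If $d\ne0$, then $\dim(S\times Y)\ge k+\dim Y$ for every nonempty finite dimensional compactum $Y$. In particular, $\dim S\ge k$.*

*(b) If $\dim S\le k$, there are finitely many closed sets $A_i\subset S$, homomorphisms $\psi_i:H^k(S,A_i)\to\mathbb Z$ and classes $\alpha_i\in H^k(S,A_i)$ such that*

$$d=\sum_i\psi_i(\alpha_i).$$

*Moreover, a prime $p$ divides $\psi_i(\alpha_i)$ whenever the reduction of $\alpha_i$ modulo $p$ lies in the image of $\mathcal P$.*

**Proof.** (a) Apply Lemma 2.3 to $\Psi$, with $V=\Omega$ and $E=\Sigma'=\Sigma\cap(S\times\partial B)$. By (1.2), $d$ is a value of $\varphi$. Hence $H^n(\Sigma,\Sigma')$ has $\mathbb Z$ as a direct summand. Theorem 1.1(2),(6) gives

$$\dim(\Sigma\times Y)\ge n+\dim Y.$$

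By (2.2), the projection $\Sigma\times Y\to S\times Y$ has fibres of dimension at most $n-k$. The assertion follows from Theorem 1.1(5).

(b) Take $t$ and $Z$ from Lemma 2.2. The map $\Phi(x)=\Psi(x,t(x))$ has zero set $Z$, and $d=d(\Phi,\Omega,0)$ by (1.2).

Fix $z\in Z$. By (2.2) there is a linear isometry $J:\mathbb R^k\to\mathbb R^n$ whose range is orthogonal to a flat containing $\Sigma_z$. Apply Lemma 2.3 to

$$\Theta(x,\theta)=\Psi(x,\,t(x)+J\theta),\qquad\|\theta\|\le\tfrac12 .$$

Let $\pi:T\to S$ be the projection, and put $A_z=\pi(T')$ and $E=\pi^{-1}(A_z)$. The fibre of $\pi$ over $z$ consists of $(z,0)$ alone, so $z\notin A_z$. Define $\psi_z$ as the composition

$$H^k(S,A_z)\to H^k(\pi(T),A_z)\to H^k(T,E)\to H^k(T,T')\xrightarrow{\ \varphi\ }\mathbb Z .$$

The first arrow is onto, because $H^{k+1}(S,\pi(T))=0$. The second is an isomorphism by Theorem 1.1(4), because the fibres of $\pi$ are convex. So Lemma 2.3(b) shows that $d(\Phi,V,0)$ is a value of $\psi_z$ for every open $V$ with $\overline V\subset\Omega\setminus A_z$ and $\partial V\cap Z=\emptyset$.

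The open sets $\Omega\setminus A_z$ cover $Z$. Since $Z$ is compact and $\dim Z\le0$, it splits into finitely many disjoint compact sets $Z_i\subset\Omega\setminus A_{z_i}$. Choose open sets $V_i\supset Z_i$ whose closures are pairwise disjoint and satisfy $\overline{V_i}\subset\Omega\setminus A_{z_i}$. Then $d=\sum_i d(\Phi,V_i,0)$, which is the required formula. The last assertion follows from Lemma 2.3(a) and the naturality of $\mathcal P$. □

For the converse we must turn a homomorphism into a system of equations. We use the following standard facts of stable homotopy theory [1,14].

- The stable stems $\pi^s_j$ are finite for $j\ge1$, and $\pi_1^s=\pi_2^s=\mathbb Z/2$. Their first $p$-torsion is a copy of $\mathbb Z/p$ at $j=2p-3$.
- In the Atiyah–Hirzebruch spectral sequence $E^2_{i,j}=\widetilde H_i(P;\pi^s_j)\Rightarrow\pi^s_{i+j}(P)$, localized at $p$, the differential from row $0$ to row $2p-3$ is, up to a unit, reduction modulo $p$ followed by the dual of $\mathcal P$. The differential from row $1$ to row $2$ is dual to $Sq^2$.

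**Lemma 2.4.** *There are positive integers $m_k$, having no prime factor greater than $k/2$, such that for every compact polyhedron $P$ the image of the stable Hurewicz map $\pi_k^s(P)\to H_k(P)$ contains $m_kH_k(P)$. We can take $m_1=m_2=m_3=1$ and $m_4=2$.*

**Proof.** Treating the components separately, assume that $P$ is connected. Then column $0$ of the spectral sequence vanishes. The image in question consists of the classes that survive the differentials

$$E^r_{k,0}\to E^r_{k-r,r-1},\qquad 2\le r\le k-1 .$$

So the cokernel is annihilated by $\prod_{j=1}^{k-2}|\pi_j^s|$.

Let $p>k/2$. A target of these differentials can have $p$-torsion only if $k=2p-1$ and $r=2p-2$. At $p$, that differential factors through the dual of $\mathcal P:H^1(P;\mathbb Z/p)\to H^{k}(P;\mathbb Z/p)$, which is zero. Hence the cokernel has no $p$-torsion, and we may delete all primes $p>k/2$ from the product.

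Finally, let $k=4$ and $z\in H_4(P)$. The class $2z$ survives the first differential. The next one sends it to an element $e$ of $E^3_{1,2}$. This group equals $H_1(P;\mathbb Z/2)$, since $Sq^2$ vanishes on $H^1$. Because $H_4(\mathbb{RP}^\infty)=0$, naturality shows that every map $P\to\mathbb{RP}^\infty$ annihilates $e$. Thus $e$ pairs trivially with all of $H^1(P;\mathbb Z/2)$, and $e=0$. □

**Lemma 2.5.** *Let $n=3k+3$ and $q=2k+2$. Let $W$ be a nonempty proper open subset of $\mathbb S^n$, and let $\chi:H_q(W)\to\mathbb Z$ be a homomorphism. Then $m_k\chi$ is induced by a continuous map $h:W\to\mathbb S^q$.*

**Proof.** Exhaust a triangulation of $W$ by finite subcomplexes $W_1\subset W_2\subset\cdots$. Let $\mathcal E_j$ be the set of homotopy classes of maps $W_j\to\mathbb S^q$ which induce the restriction of $m_k\chi$.

Since $n\le2q-2$, the Freudenthal theorem identifies $[W_j,\mathbb S^q]$ with a stable cohomotopy group. This group is finitely generated, and its map to $\operatorname{Hom}(H_q(W_j),\mathbb Z)$ is a rational isomorphism. Therefore $\mathcal E_j$ is finite.

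To see that $\mathcal E_j$ is nonempty, choose a compact polyhedron $P$ with $W_j\subset\mathbb S^n\setminus P\subset W$. On $H_q(\mathbb S^n\setminus P)$, the homomorphism $\chi$ is given by a class in $H^q(\mathbb S^n\setminus P)$. As $q=n-k-1$, Alexander duality identifies this cohomology group with $H_k(P)$. Spanier–Whitehead duality [1] identifies the $q$th stable cohomotopy group of $\mathbb S^n\setminus P$ with $\pi^s_k(P)$, compatibly with the Hurewicz maps. By Lemma 2.4 and the Freudenthal theorem, $m_k$ times our class is induced by a map $\mathbb S^n\setminus P\to\mathbb S^q$. Its restriction belongs to $\mathcal E_j$.

An inverse sequence of nonempty finite sets has a nonempty limit. Choose compatible elements of the sets $\mathcal E_j$. By the homotopy extension property they have representatives which extend one another, and these define $h$. □

The following is our main result.

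**Theorem 2.2.** *For a compactum $X$ with $\dim X\le k$, the following are equivalent.*

*(i) $X$ is homeomorphic to the solution set of a continuous problem of rank at least $k$ with nonzero degree.*

*(ii) For some closed $A\subset X$ there is a surjective homomorphism $H^k(X,A)\to\mathbb Z$.*

*If these conditions hold, then $X$ occurs with every degree which is a multiple of $m_k$, and hence with every degree if $k\le3$. One can take $K=\mathbb R^{3k+3}$, with all values of $F$ translates of one $k$-dimensional cube.*

**Proof.** If (i) holds, one of the homomorphisms in Theorem 2.1(b) is nonzero. Dividing it by a generator of its image gives (ii).

Suppose that (ii) holds, and let $\psi$ be the surjection. By Theorem 1.1(3) there is $\gamma:(X,A)\to(\mathbb S^k,\infty)$ with $\psi(\gamma^*\iota)=1$. We may enlarge $A$ to $\gamma^{-1}(\infty)$, composing $\psi$ with the natural map of cohomology groups.

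Put $r=2k+3$ and $n=k+r$. Let $B^r$ be the closed unit ball of $\mathbb R^r$, and choose an embedding $e:X\to\frac12B^r$. The map $(\gamma,e):X\setminus A\to\mathbb R^k\times\mathbb R^r$ is proper and injective. Hence

$$Y=(\gamma,e)(X\setminus A)\cup\{\infty\}\subset\mathbb S^n$$

is the one-point compactification of $X\setminus A$. With $W=\mathbb S^n\setminus Y$, Alexander duality gives

$$H_{r-1}(W)\cong H^k(Y,\infty)=H^k(X,A).\tag{2.4}$$

Under (2.4), the sphere $\{0\}\times\partial B^r$ corresponds to $\pm\gamma^*\iota$. Indeed, $Y$ lies in $Y_1=(\mathbb R^k\times\frac12B^r)\cup\{\infty\}$. The projection $Y_1\to\mathbb S^k$ is a homotopy equivalence, and $\mathbb S^n\setminus Y_1$ deformation retracts onto that sphere. So the assertion follows from the naturality of Alexander duality.

Let $j\in\mathbb Z$. Apply Lemma 2.5 to $\chi=\pm j\psi$, with the appropriate sign. We obtain a map $h:W\to\partial B^r$ whose restriction to $\{0\}\times\partial B^r$ has degree $jm_k$.

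Let $I=[-1,1]^k$. Extend the restriction of $\gamma$ to $\gamma^{-1}(I)$ to a continuous map $g:X\to I$. The set $\widehat X=(g,e)(X)$ is homeomorphic to $X$ and contains $Y\cap(I\times\mathbb R^r)$. On $I\times\mathbb R^r$ define

$$\widehat h=\operatorname{dist}(\cdot,\widehat X)\,h\ \text{ outside }\widehat X,\qquad \widehat h=0\ \text{ on }\widehat X.\tag{2.5}$$

This map is continuous and vanishes exactly on $\widehat X$. Finally, put

$$K=\mathbb R^n,\qquad\Omega=(-2,2)^k\times\operatorname{int}B^r,\qquad F(u,y)=(u-I)\times\{\widehat h(\Pi_I(u),y)\}.$$

This continuous problem has rank at least $k$ and solution set $\widehat X$. By (1.2), its degree is that of $(u,y)\mapsto(u,\widehat h(\Pi_I(u),y))$. The homotopy $(u,\widehat h(\sigma\Pi_I(u),y))$, $0\le\sigma\le1$, shows that this equals the degree of $\widehat h(0,\cdot)$ on $\operatorname{int}B^r$, namely $jm_k$. □

**Example 2.2.** Let $X$ be a Pontryagin surface [4]. It has covering dimension $2$ and rational cohomological dimension $1$, so all the groups $H^2(X,A)$ are torsion groups. By Theorem 2.2, every continuous problem of rank at least $2$ whose solution set is homeomorphic to $X$ has degree $0$. A bound on covering dimension, such as those of [5,13], cannot detect this.

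## 3. Applications

We first show that the factor $m_k$ in Theorem 2.2 cannot be omitted when $k\ge4$, and that the bound on its prime factors is exact.

**Theorem 3.1.** *Let $p$ be a prime. The following are equivalent.*

*(i) $k\ge2p$.*

*(ii) There is a $k$-dimensional compactum $X$ such that the continuous problems of rank at least $k$ with solution set homeomorphic to $X$ all have degree divisible by $p$, and some of them have nonzero degree.*

*For $k=4$ and $p=2$, one can choose $X$ so that the degrees of these problems are exactly the even integers.*

The compactum below is an inverse limit of connected sums, of the kind studied by Jakobsche [8]. The use of Steenrod operations as obstructions to representing cycles goes back to Thom [16].

**Proof.** If $X$ is as in (ii), Theorem 2.2 shows that it occurs with degree $m_k$. Thus $p$ divides $m_k$, and $k\ge2p$ by Lemma 2.4.

Conversely, let $k\ge2p$. Put $C=\mathbb{CP}^p$ if $k=2p$, and $C=\mathbb{CP}^p\times\mathbb S^{k-2p}$ otherwise. Since $\mathcal P$ is the $p$th power in degree $2$, the generator of $H^k(C;\mathbb Z/p)$ lies in the image of $\mathcal P$. Let $C_0$ be obtained from a triangulation of $C$ by deleting the interior of one $k$-simplex. Then the generator of $H_c^k(\operatorname{int}C_0;\mathbb Z/p)$ also lies in the image of $\mathcal P$.

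We construct closed connected oriented piecewise linear $k$-manifolds $X_l$, with fixed metrics, and maps $X_{l+1}\to X_l$. Start with $X_1=\mathbb S^k$. Given $X_l$, triangulate it so finely that the image of every simplex in each of $X_1,\dots,X_l$ has diameter less than $1/l$. Replace each $k$-simplex by a copy of $C_0$ with the same boundary, and call the result $X_{l+1}$. Map $X_{l+1}$ to $X_l$ by the identity on the $(k-1)$-skeleton, sending each copy of $C_0$ into the simplex it replaces. This map has degree $1$.

The inverse limit $X$ is a compactum with $\dim X\le k$. By Theorem 1.1(1), $H^k(X)=\mathbb Z$. Hence $\dim X=k$, and Theorem 2.2 shows that $X$ occurs with every multiple of $m_k$.

We claim that, for every closed $A\subset X$, each class in $H^k(X,A;\mathbb Z/p)$ lies in the image of $\mathcal P$. Let $A_j$ be the image of $A$ in $X_j$. By Theorem 1.1(1), the class is the pullback of some

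$$\alpha\in H^k_c(X_j\setminus A_j;\mathbb Z/p).$$

In turn, $\alpha$ is the extension by zero of a class on an open set $U$ with $\overline U\cap A_j=\emptyset$. Choose $l\ge j$ with $1/l<\operatorname{dist}(U,A_j)$, the distance to the empty set being infinite. Let $\rho:X_{l+1}\to X_j$ be the composite map, and put $O=\rho^{-1}(X_j\setminus A_j)$.

The group $H^k_c(O;\mathbb Z/p)$ is a direct sum of copies of $\mathbb Z/p$, one for each component of $O$. The class $\rho^*\alpha$ involves only components which meet $\rho^{-1}(U)$. The copies of $C_0$ cover $X_{l+1}$, and those meeting $\rho^{-1}(U)$ lie in $O$ by the choice of $l$. So each component involved contains an entire copy of $C_0$. Its generator is then the extension by zero of a generator for $\operatorname{int}C_0$, and lies in the image of $\mathcal P$. The same therefore holds for $\rho^*\alpha$. Pulling back to $(X,A)$ proves the claim.

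By Theorem 2.1(b), every continuous problem of rank at least $k$ with solution set homeomorphic to $X$ has degree divisible by $p$. The last assertion follows from $m_4=2$. □

If $K$ is compact and contained in $\Omega$, the degree is $1$ by (1.2). So the compacta of Theorem 3.1 are never the entire solution set of a continuous GVI of rank at least $k$ on a compact convex set, although they occur with nonzero degree.

Our second application determines, for $k\le3$, the sets that attain Saint Raymond's bound for continuous multifunctions in finite dimensions. Call $X$ a *fixed point set of rank $k$* if it is homeomorphic to $\{x\in Q:x\in\Gamma(x)\}$, where $Q$ is a nonempty compact convex subset of a Euclidean space and $\Gamma:Q\to2^Q$ is continuous, with compact convex values of dimension at least $k$.

**Theorem 3.2.** *Let $X$ be a compactum with $\dim X\le k$. If $X$ is a fixed point set of rank $k$, then $H^k(X,A)$ maps onto $\mathbb Z$ for some closed $A\subset X$. The converse holds for all such $X$ if and only if $k\le3$.*

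**Proof.** Given $Q\subset\mathbb R^n$ and $\Gamma$, put $K=\mathbb R^n$ and $F(x)=x-\Gamma(\Pi_Q(x))$, and let $\Omega$ be an open ball containing $Q$. This continuous problem has rank at least $k$ and degree $1$. Its solutions are the fixed points of $\Gamma$. The first assertion thus follows from Theorem 2.2. For $k\ge4$ the converse fails, by Theorem 3.1 with $p=2$.

Now let $k\le3$, and suppose that $H^k(X,A)$ maps onto $\mathbb Z$. Carry out the construction in the proof of Theorem 2.2 with degree $1$. The restriction of $h$ to $I\times\partial B^r$ is then homotopic to $(u,y)\mapsto y$. So we may redefine $h$ for $u\in I$ and $1\le\|y\|\le2$ in such a way that $h(u,y)=y/\|y\|$ when $\|y\|=2$. Define $\widehat h$ by (2.5), and put

$$Q=I\times2B^r,\qquad\Gamma(u,y)=I\times\big\{\Pi_{2B^r}\big(y-\widehat h(u,y)\big)\big\}.$$

A point $(u,y)\in Q$ is fixed if and only if $-\widehat h(u,y)\in N_{2B^r}(y)$. This is impossible for $\|y\|=2$, where $\widehat h(u,y)$ is a positive multiple of $y$. For $\|y\|<2$ it means that $\widehat h(u,y)=0$. Hence the fixed point set is $\widehat X$. □

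We have not determined which sets of dimension greater than $k$ occur for problems of rank at least $k$. Nor have we found the exact set of degrees for an arbitrary $k$-dimensional compactum when $k\ge4$.
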